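# On the number of temperature stages in simulated annealing and stochastic continuation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic continuation is simulated annealing in which the energy and the communication mechanism depend on the temperature $\tau$. Robini and Reissman showed that, with enough constant-temperature stages, its convergence exponent approaches $1/D$, where $D$ is the difficulty of the energy landscape. We determine the best that can be done in $N$ steps with $\sigma$ stages, for every finite landscape with $D>0$ and for nonincreasing schedules that start below a fixed temperature.

Under their assumptions, the optimal exponent is an explicit constant $1/D_\sigma\le 1/D$, and their number of stages is optimal in the worst case. Suppose in addition that the energy converges at rate $O(\tau)$ and that the limit communication mechanism can rest at every state. Then the optimal failure probability has exact order $(\ln_{k_\sigma}N/N)^{1/D_\sigma}$, uniformly in $\sigma$, where $\ln_k$ is the $k$-times iterated logarithm and $k_\sigma$ is explicit. In this case the best possible order $N^{-1/D}$ takes $m\ln^*N+O(1)$ stages, where $m$ is the number of energy levels at which the difficulty is attained, and no exponential schedule reaches it.

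## 1. Introduction

Let $U$ be a real-valued energy on a finite set $E$, normalized so that $\min U=0$, and let $G$ be the set of its global minima. A stochastic continuation (SC) algorithm searches for $G$ with a Markov chain $(X_n)$ whose $n$th transition matrix is $Q_{\tau_n}$, where
$$Q_\tau(x,y)=q_\tau(x,y)\exp\big(-\tau^{-1}(U_\tau(y)-U_\tau(x))^+\big),\qquad y\ne x. \tag{1}$$
The cooling schedule $(\tau_n)$ is deterministic and nonincreasing, the $q_\tau$ are Markov matrices, and $U_\tau\to U$ and $q_\tau\to q$ as $\tau\to0$. Simulated annealing (SA) is the case where $U_\tau=U$ and $q_\tau=q$ is symmetric. The performance after $N$ steps is measured by
$$M(N)=\max_{x\in E}P(X_N\notin G\mid X_0=x). \tag{2}$$

Let $\Delta(q)=\{(x,y):x\ne y,\ q(x,y)>0\}$. Let $\eta(x,A)$ be the minimum, over the paths in $\Delta(q)$ from $x$ to a set $A$, of the highest energy on the path. The depth of $x\notin G$ is $h(x)=\eta(x,G)-U(x)$. The energy gap, the critical height and the difficulty are
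$$\gamma=\min_{x\notin G}U(x),\qquad H=\max_{x\notin G}h(x),\qquad D=\max_{x\notin G}\frac{h(x)}{U(x)}. \tag{3}$$
We assume throughout that $D>0$.

Hajek (1988) identified $H$ as the critical constant for logarithmic cooling. Catoni (1991, 1992) showed that the smallest value of $M(N)$ for SA is of order $N^{-1/D}$ and that exponential cooling attains the exponent $1/D$. Trouvé (1996) obtained the optimal exponent for generalized SA.

In practice the temperature is often held constant over long stages. Cot and Catoni (1998) showed that one stage gives the exponent $\gamma/H$, that a fixed number of stages can come close to $1/D$, and that a number growing with $N$ reaches it (see also Catoni, 1999). Stages matter even more in SC, where each one brings a new energy and a new communication matrix. Robini and Reissman (2011, 2013) proved that SC with $\sigma$ stages of suitably tuned exponential cooling has exponent at least $1/((1+\varepsilon)D)$ when
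$$\sigma>\frac{\ln(H/(D\gamma))}{\ln(1+\varepsilon)}. \tag{4}$$
Their assumptions, recalled below as (A1)–(A3), concern only $(q_\tau)$. In particular, they dispense with the condition $U_\tau-U=O(\tau)$ of Del Moral and Miclo (1999) and Robini et al. (2007).

We ask how far this result can be improved when the temperatures and the lengths of the $\sigma$ stages are chosen freely, below a fixed initial temperature. Under (A1)–(A3), we show that the optimal exponent is $1/D_\sigma$, where
$$D_\sigma=\min_{\mathcal P}\ \max_{B\in\mathcal P}\ \frac{\max_{x\in B}h(x)}{\min_{x\in B}U(x)} \tag{5}$$
and $\mathcal P$ ranges over the partitions of $E\setminus G$ into at most $\sigma$ classes. It follows that the threshold in (4) is sharp in the worst case.

Our main result goes beyond the exponent. It assumes in addition that $U_\tau-U=O(\tau)$ and that $q$ has a positive diagonal, so it covers SA with a positive diagonal. The optimal failure probability with $\sigma$ stages is then within a constant factor of
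$$\Big(\frac{\ln_{k_\sigma}N}{N}\Big)^{1/D_\sigma}, \tag{6}$$
and the constant depends on neither $\sigma$ nor $N$. Here $\ln_k$ is the $k$th iterate of $t\mapsto\max\{1,\ln t\}$, and $k_\sigma$ is computed from the landscape by a finite recursion.

Call $u$ a *critical level* if some $x\notin G$ has $U(x)=u$ and $h(x)=Du$, and let $m$ be the number of critical levels. For large $\sigma$ we have $D_\sigma=D$ and $k_\sigma=\sigma/m+O(1)$. Catoni's order $N^{-1/D}$ therefore takes $m\ln^*N+O(1)$ stages, where $\ln^*N=\min\{k\ge1:\ln_kN=1\}$.

For SA, the exponent for $\sigma=1$ and the order for unrestricted $\sigma$ are known from the works above. To our knowledge, the optimal rates between these two extremes and the $\ln^*$ law are new even for SA. A similar pattern of iterated logarithms is known for the number of rounds of adaptive sampling in a different problem (Agarwal et al., 2017).

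Section 2 defines $k_\sigma$ and explains where the iterated logarithms come from. Section 3 gives upper and lower bounds on $M(N)$ for an arbitrary schedule. In Section 4 we optimize these bounds, and we also show that exponential cooling cannot attain the order $N^{-1/D}$ under the assumptions of the main result.

## 2. Definitions and basic ideas

The assumptions of Robini and Reissman (2011), in force throughout, are the following.

- **(A1)** $q$ is irreducible.
- **(A2)** If $q(x,y)=0$, then $q_\tau(x,y)^\tau\to\mathbf 1_{\{x=y\}}$ as $\tau\to0$.
- **(A3)** $\Delta(q)$ is symmetric.

Where stated, we also use

- **(A4)** $U_\tau-U=O(\tau)$ as $\tau\to0$, and $q(x,x)>0$ for all $x$.

These assumptions say nothing about $Q_\tau$ at any given temperature, so lower bounds can only concern low temperatures. We fix $\tau^*>0$ so small that $q_\tau\ge q/2$, $|U_\tau-U|\le1$ and $q_\tau(x,x)\ge e^{-1/\tau}$ for all $x$ and all $\tau\le\tau^*$.

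A *schedule with $s$ stages* consists of inverse temperatures $\beta_1\ge\dots\ge\beta_s\ge1/\tau^*$ and positive integer lengths $K_1,\dots,K_s$ with sum $N$. **Stages are numbered backwards**: stage $s$ is run first and stage $1$ last. Stage $i$ ends at time $n_i=K_i+\dots+K_s$, and we set $\beta_{s+1}=0$ and $n_{s+1}=0$. For $\sigma\in\mathbb N^*\cup\{\infty\}$, let $M_\sigma(N)$ be the infimum of $M(N)$ over the schedules with at most $\sigma$ stages. We write $\nu=|E|$.

The idea is seen on the path $E=\{0,1,2\}$ with energies $0,2,1$, for which $D=1$. Roughly, a stage of length $K$ at inverse temperature $\beta$ puts mass $e^{-\beta}$ in the well $2$ and multiplies the mass already there by $\exp(-Ke^{-\beta})$. A single stage must remove a mass of order $1$, which forces $Ke^{-\beta}\approx\ln K$ and leaves a mass $\ln K/K$. A second stage only has to gain a factor $\ln K$, so it can use $Ke^{-\beta}\approx\ln\ln K$, and so on.

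In a general landscape several wells share the stages, and we account for this as follows. Fix $\rho\ge D$ and $k\in\mathbb N^*$. For $u>0$ let
$$u^>=\min\{U(x):x\notin G,\ h(x)>\rho u\},\qquad u^==\min\{U(x):x\notin G,\ h(x)=\rho u\},$$
with $\min\emptyset=\infty$. The *$(\rho,k)$-ladder* is the sequence of pairs $(u_i,j_i)$ that starts with $(u_1,j_1)=(\gamma,k)$ and in which $(u,j)$ is followed by
$$\begin{cases}(u^=,\,j-1)&\text{if } j>1\text{ and }u^=<u^>\quad\text{(a carry)},\\ (u^>,\,k)&\text{otherwise, if }u^><\infty\quad\text{(a reset)}.\end{cases} \tag{7}$$
The ladder ends when neither case applies. Informally, $(u,j)$ stands for a stage that empties the wells of depth less than $\rho u$ and lasts about $\ln_jN$ escape times for the wells of depth $\rho u$.

Since $h\le DU$, we have $u^>>u$ and $u^=\ge\rho u/D\ge u$. The resets thus cut the ladder into at most $\nu$ *runs*, each of at most $k$ terms. Let $S(\rho,k)$ be the number of terms of the ladder, and define
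$$k_\sigma=\min\{k\ge1:S(D_\sigma,k+1)>\sigma\}. \tag{8}$$
We also set $D_\infty=D$, $k_\infty=\infty$ and $\ln_\infty N=1$.

**Proposition 1.** *Let $\sigma\in\mathbb N^*$.*

(i) *$D_\sigma\ge D$, and for $\rho\ge D$ we have $S(\rho,1)\le\sigma$ if and only if $D_\sigma\le\rho$.*

(ii) *$mk\le S(D,k)\le mk+\nu$ for all $k$.*

(iii) *$k_\sigma$ is finite, and $S(D_\sigma,k)\le\sigma$ for $1\le k\le k_\sigma$. If $\sigma\ge\nu$, then $D_\sigma=D$ and $(\sigma-\nu)/m-1<k_\sigma\le\sigma/m$.*

**Proof.** (i) The ratio in (5) of a class containing $x$ is at least $h(x)/U(x)$, so $D_\sigma\ge D$. Let $u_1<\dots<u_S$ be the levels of the $(\rho,1)$-ladder, and put $u_0=-1$. The sets $\{x\notin G:\rho u_{i-1}<h(x)\le\rho u_i\}$ cover $E\setminus G$, and $U\ge u_i$ on the $i$th one. Hence $D_S\le\rho$.

Conversely, choose $x_i$ with $U(x_i)=u_i$ and $h(x_i)>\rho u_{i-1}$. For $l<i$ we have $h(x_i)>\rho U(x_l)$. A partition whose ratios are all at most $\rho$ must therefore separate $x_1,\dots,x_S$.

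(ii) Let $\rho=D$ and let $v$ be a critical level. If $u<v$, then $u^>\le v$. So the ladder cannot end below $v$, jump over $v$, or enter $v$ from below by a carry. It therefore contains $(v,k)$. Since $v^==v<v^>$, it stays at $v$ for exactly $k$ terms. A noncritical level $u$ occurs at most once, because $u^=\ne u$.

(iii) If $D_\sigma=D$, finiteness follows from (ii). If $D_\sigma>D$, the levels of the $(D_\sigma,\nu)$-ladder increase strictly, so it has fewer than $\nu$ terms and all its indices $j$ exceed $1$. The level following $u$ is then $\min\{U(x):x\notin G,\ h(x)\ge D_\sigma u\}$. This is also the rule of the $(\rho,1)$-ladder for $\rho$ slightly less than $D_\sigma$. Hence $S(D_\sigma,\nu)=S(\rho,1)>\sigma$ by (i). The other assertions follow from (i), (ii), (8) and the partition into singletons. ∎

## 3. Finite-time estimates

Estimates of the kind proved in this section go back to Catoni (1992) and Trouvé (1996), who use cycle decompositions. We give direct proofs, because we need constants that do not depend on the number of stages and we must allow the unbounded prefactors permitted by (A1)–(A3).

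For $x\ne y$, let $W(x,y)=\max\{U(x),U(y)\}$ if $(x,y)\in\Delta(q)$, and let $W(x,y)=\max U$ otherwise. We write $Q=Q_{1/\beta}$ and $\Phi(x,y)=e^{-\beta U(x)}Q(x,y)$. For every $\theta>0$ there is $\kappa_0\ge1$ such that, for all $\beta\ge1/\tau^*$ and with $\kappa=\kappa(\beta)=\kappa_0e^{\theta\beta}$,
$$\begin{aligned}\Phi(x,y)&\le\kappa\, e^{-\beta W(x,y)}&&(x\ne y),\\ \Phi(x,y)&\ge\kappa^{-1}e^{-\beta W(x,y)}&&((x,y)\in\Delta(q)),\\ Q(x,x)&\ge\kappa^{-1}&&(x\in E).\end{aligned} \tag{9}$$
Indeed, on $\Delta(q)$ the ratio of $\Phi$ to $q_\tau e^{-\beta W}$ lies between $\exp(\pm2\beta\max|U_\tau-U|)$. The other entries are controlled by (A2) and by $Q(x,x)\ge q_\tau(x,x)$. This gives (9) for large $\beta$, and the choice of $\tau^*$ takes care of bounded $\beta$. Under (A4), the same argument gives (9) with $\theta=0$.

Let $g$ be the smallest positive difference between two of the numbers $U(x)$, $x\in E$, and $h(x)$, $x\notin G$. We always take $2\nu\theta\le g$, and we put
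$$w=3\nu\kappa^2,\qquad\Gamma=w^\nu .$$
The first tool is a potential built along the ordering of Prim (1957).

**Lemma 1.** *Let $A$ be a nonempty proper subset of $E$. There are functions $\psi_\beta\ge0$, $\beta\ge0$, that vanish on $A$ and have the following properties.*

(i) *$e^{\beta\eta(z,A)}\le\psi_\beta(z)\le\Gamma e^{\beta\eta(z,A)}$ for $z\notin A$.*

(ii) *If (9) holds at $\beta$, then $Q\psi_\beta-\psi_\beta\le-e^{\beta U}$ outside $A$, and $Q\psi_\beta\le\Gamma e^{\beta U}$ on $A$.*

(iii) *For each value $v$ of $U$, the function $f_\beta=\min\{1,e^{-\beta v}\psi_\beta\}$ is nonincreasing in $\beta$. If (9) holds at $\beta$, then $Qf_\beta\le f_\beta$ outside $A$.*

**Proof.** Let $A_0=A$. As long as $A_{i-1}\ne E$, choose $(p_i,z_i)\in\Delta(q)$ with $p_i\in A_{i-1}$ and $z_i\notin A_{i-1}$ so as to minimize $W_i=W(p_i,z_i)$, and let $A_i=A_{i-1}\cup\{z_i\}$. Then
$$W(z,y)\ge W_j\quad\text{for all }z\in A_{j-1},\ y\notin A_{j-1}. \tag{10}$$
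A path from $A$ to $z_i$ leaves each of $A_0,\dots,A_{i-1}$, and the first $i$ chosen edges contain such a path. Hence $\eta(z_i,A)=\max_{j\le i}W_j$. Define
$$\psi_\beta(z_i)=\sum_{j\le i}w^{\nu-j}e^{\beta W_j}.$$
Since $\sum_{j>i}w^{\nu-j}\le w^{\nu-i}/(w-1)$ for all $i\ge0$, (i) follows.

For (ii), write
$$e^{-\beta U(z)}(Q\psi_\beta-\psi_\beta)(z)=\sum_{y\ne z}\Phi(z,y)\big(\psi_\beta(y)-\psi_\beta(z)\big).$$
Let $z=z_i$. The terms with $y\in A_{i-1}$ are nonpositive, and the term $y=p_i$ is at most $-w^{\nu-i}/\kappa$. By (9) and (10), each term with $y\notin A_i$ is at most $\kappa w^{\nu-i}/(w-1)$. As $w-1\ge2\nu\kappa^2$ and $i<\nu$, the sum is at most $-w^{\nu-i}/(2\kappa)\le-1$. For $z\in A$, the same bound with $i=0$ shows that the sum is at most $\nu\kappa\Gamma/(w-1)\le\Gamma$.

For (iii), if $\eta(z_i,A)\ge v$, then $f_\beta(z_i)=1$ for all $\beta$. Otherwise $v-W_j\ge g\ge2\nu\theta$ for all $j\le i$, so each term $w^{\nu-j}e^{-\beta(v-W_j)}$ is nonincreasing in $\beta$. The last assertion follows from (ii) and Jensen's inequality. ∎

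The second tool says that cooling cannot deplete a state far below its Gibbs weight, however often the transition matrix changes. It is a weighted analogue of a property of balanced chains (Touri and Nedić, 2014), and its proof uses the evolving sets of Morris and Peres (2005).

**Lemma 2.** *If $X_0$ is uniform on $E$, then for $1\le i\le s+1$ and $x\in E$,*
$$P(X_{n_i}=x)\ge\nu^{-1}\big(\nu\kappa(\beta_i)\big)^{-3\cdot2^\nu}e^{-\beta_iU(x)}.$$

**Proof.** Fix $\kappa=\kappa(\beta_i)$, so that (9) holds with this $\kappa$ at every step up to time $n_i$. Let $L=(\nu\kappa)^3$. Identify $E$ with $\{1,\dots,\nu\}$ in such a way that $U$ is nondecreasing. For $A\subset E$ define
$$R(A)=\sum_{x\in A}2^{\nu-x},\qquad \varphi_\beta(A)=\sum_{x\in A}L^{R(A\cap[1,x])}e^{-\beta U(x)}.$$
The function $\varphi_\beta(A)$ is nondecreasing in $A$ and nonincreasing in $\beta$. If $y\notin A$, then $R((A\cup\{y\})\cap[1,y])\ge R(A)+1$, so
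$$\varphi_\beta(A\cup\{y\})\ge\varphi_\beta(A)+L^{R(A)+1}e^{-\beta U(y)}. \tag{11}$$
For any $B\subset E$, the sums $\varphi_\beta(A)$ and $\varphi_\beta(A\cap B)$ have the same terms before the least element of $A\setminus B$. Therefore
$$\varphi_\beta(B)\ge\varphi_\beta(A)-\nu L^{R(A)}\sum_{z\in A\setminus B}e^{-\beta U(z)}. \tag{12}$$

We claim that if a measure $\mu$ satisfies $\mu(A)\ge\varphi_\beta(A)$ for all $A$, then so does $\mu Q$. This is clear for $A=\emptyset$ and $A=E$. For any other $A$, let $A_t=\{z:Q(z,A)>t\}$, so that
$$\mu Q(A)=\int_0^1\mu(A_t)\,dt\ge\int_0^1\varphi_\beta(A_t)\,dt .$$
Choose $(x,y)\in\Delta(q)$ with $x\in A$ and $y\notin A$ so as to minimize $W(x,y)$. For $t<Q(y,x)/\kappa$ we have $A_t\supset A\cup\{y\}$, and we use (11). For the other $t$ we use (12), noting that $\{t\in[0,1]:z\notin A_t\}$ has length $Q(z,E\setminus A)$. By (9),
$$\frac{\mu Q(A)-\varphi_\beta(A)}{L^{R(A)}}\ge\frac L\kappa\Phi(y,x)-\nu\sum_{z\in A,\ z'\notin A}\Phi(z,z')\ge\Big(\frac L{\kappa^2}-\nu^3\kappa\Big)e^{-\beta W(x,y)}=0,$$
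which proves the claim.

The law of $X_0$ multiplied by $\nu L^{2^\nu}$ dominates $\varphi_0$. By induction on time, the same multiple of the law of $X_{n_i}$ dominates $\varphi_{\beta_i}$. It remains to evaluate on singletons. ∎

**Proposition 2.** *Let $a=3\cdot2^\nu$. There are constants $c>0$ and $C\ge1$, depending only on $\nu$ and $\kappa_0$, such that for every schedule, every $x\notin G$ and $1\le i\le s+1$,*
$$M(N)\ge c\,\exp\Big(-\beta_i\big(U(x)+a\theta\big)-C\sum_{l<i}K_le^{-\beta_l(h(x)-a\theta)}\Big). \tag{13}$$

**Proof.** Apply Lemma 1 with $A=\{x\}$ and $v=\eta(x,G)$, and let $F_\beta=1-f_\beta$. Then $F_\beta(x)=1$, $F_\beta=0$ on $G$, $F_\beta$ is nondecreasing in $\beta$, and $QF_\beta\ge F_\beta$ outside $\{x\}$. With $p=\Gamma e^{-\beta h(x)}$, we also have
$$QF_\beta(x)\ge\max\{1-p,\,1/\kappa\}\ge e^{-\kappa p}.$$
For the last inequality, use $-\ln(1-p)\le p/(1-p)$ if $p\le1-1/\kappa$, and $\ln\kappa\le\kappa-1$ otherwise. Thus $QF_\beta\ge e^{-\kappa p}F_\beta$ everywhere. Iterating from time $n_i$ to time $N$ gives
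$$P(X_N\notin G\mid X_{n_i}=x)\ge\exp\Big(-\sum_{l<i}K_l\,\kappa(\beta_l)\Gamma(\beta_l)\,e^{-\beta_lh(x)}\Big).$$
The product $\kappa\Gamma$ is a constant multiple of $e^{(2\nu+1)\theta\beta}$, and $2\nu+1\le a$. Since $M(N)$ is at least the failure probability from a uniform start, Lemma 2 completes the proof. ∎

**Proposition 3.** *Suppose that (9) holds with one constant $\kappa$ at $\beta_1,\dots,\beta_s$. Let $\Lambda_i(d)=\max_{l<i}K_le^{-\beta_ld}$, with $\Lambda_1=0$. Then*
$$M(N)\le C_0\Gamma^2\sum_{i=1}^{s+1}\sum_{x\notin G}\exp\Big(-\beta_iU(x)-\frac{\Lambda_i(h(x))}{8\nu\Gamma}\Big), \tag{14}$$
*where $C_0$ depends only on the landscape $(E,U,q)$.*

**Proof.** We draw three facts from Lemma 1, used with $\theta=0$.

(a) *For $y\in G$, $z\notin G$ and $t\ge0$, we have $Q^t(y,z)\le\Gamma e^{-\beta U(z)}$.* Let $\vartheta$ be the invariant law of $Q$, and take $A=\{y\}$. Integrating Lemma 1(ii) against $\vartheta$ gives $\vartheta(z)e^{\beta U(z)}\le\Gamma\vartheta(y)$. Moreover, $\vartheta(y)Q^t(y,z)\le\vartheta(z)$.

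(b) *For $d\ge0$ let $B_d=\{z\notin G:h(z)\le d\}$. From any state, the chain with matrix $Q$ stays in $B_d$ for $\lfloor K/2\rfloor$ steps with probability at most $\exp(1-Ke^{-\beta d}/(8\nu\Gamma))$.* Take $A=G$. By Lemma 1(i) and (ii), the mean number of visits to $z$ before hitting $G$ is at most $e^{-\beta U(z)}\psi_\beta(z)\le\Gamma e^{\beta h(z)}$ when the chain starts from $z$, and hence from any state. So the mean exit time from $B_d$ is at most $\nu\Gamma e^{\beta d}$. Each block of $\lceil3\nu\Gamma e^{\beta d}\rceil\le4\nu\Gamma e^{\beta d}$ steps is therefore spent in $B_d$ with conditional probability at most $1/e$.

(c) *If $y,z\notin G$ and $h(y)\ge h(z)$, then, given $X_{n_i}=z$, the chain hits $y$ before $G$ during $[n_i,N]$ with probability at most $\Gamma e^{-\beta_i(U(y)-U(z))}$.* Take $A=G$ and $v=\eta(y,G)$. By Lemma 1(iii), the process $f_\beta(X_n)$, with $\beta$ the current inverse temperature, is a supermartingale until $G$ is hit. Since $f_\beta(y)=1$, the probability is at most $f_{\beta_i}(z)\le\Gamma e^{-\beta_i(\eta(y,G)-\eta(z,G))}$. Finally, $\eta(y,G)-\eta(z,G)\ge U(y)-U(z)$.

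Let $P_i(z)$ be the probability of avoiding $G$ during $[n_i,N]$ given $X_{n_i}=z$. If $X_N\notin G$, then either the last visit to $G$ lies in some interval $[n_{i+1},n_i)$, or there is no visit. By (a) and the strong Markov property at the first visit to $G$ in that interval,
$$M(N)\le\Gamma\sum_{i=1}^{s+1}\sum_{z\notin G}e^{-\beta_iU(z)}P_i(z).$$
Split $P_i(z)$ according to the largest depth $d\ge h(z)$ visited during $[n_i,N]$, and put $\xi=\Lambda_i(d)/(8\nu\Gamma)$. It suffices to bound the contribution of $d$ to $e^{-\beta_iU(z)}P_i(z)$ by a landscape constant times
$$\Gamma e^{-\xi}\sum_{y\notin G:\ h(y)=d}e^{-\beta_iU(y)}. \tag{15}$$
If $\xi<1$, this follows from (c).

If $\xi\ge1$, let $l<i$ attain the maximum in $\Lambda_i(d)$, and let $t=n_{l+1}+\lfloor K_l/2\rfloor$. A trajectory that reaches depth $d$ by time $t$ must then stay in $B_d$ for the rest of stage $l$. By (c) and (b), such trajectories contribute at most $e$ times (15). Any other trajectory stays in $B_{d-g}$ during $[n_{l+1},t]$. This is impossible if $d=0$, and otherwise, by (b), it has probability at most
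$$\exp(1-\xi e^{\beta_ig})\le\exp(2-\xi-e^{\beta_ig}).$$
Since $\exp(\beta\max U-e^{\beta g})$ is bounded on $\beta\ge0$, this too is at most a landscape constant times (15). ∎

## 4. Optimal convergence with a given number of stages

Given a schedule, define $\lambda$ by $M(N)=ce^{-\lambda}$, with $c$ as in Proposition 2. Then (13) reads
$$\beta_i\big(U(x)+a\theta\big)+C\sum_{l<i}K_le^{-\beta_l(h(x)-a\theta)}\ge\lambda. \tag{16}$$
If $i\ge2$ and $h(x)\ge a\theta$, the sum is at most $Ne^{-\beta_{i-1}(h(x)-a\theta)}$. All our lower bounds come from (16).

We begin with the exponent, for which no rate of convergence of $U_\tau$ is needed.

**Theorem 1.** *Assume (A1)–(A3) and $D>0$. For every $\sigma\in\mathbb N^*\cup\{\infty\}$,*
$$\lim_{N\to\infty}-\frac{\ln M_\sigma(N)}{\ln N}=\frac1{D_\sigma}.$$

**Proof.** For the lower bound on $M_\sigma(N)$, we show that
$$\lambda\le1+\rho^{-1}\ln(CN) \tag{17}$$
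for values of $\rho$ arbitrarily close to $D_\sigma$, with $\theta$, $c$ and $C$ depending on $\rho$.

First let $x\notin G$ satisfy $h(x)=DU(x)$, take $\theta$ small, and let $\rho=(h(x)-a\theta)/(U(x)+a\theta)$. We may assume $\lambda\ge1$. Let $i$ be the least index with $\beta_i(U(x)+a\theta)\le\lambda-1$. Then (16) gives $1\le CNe^{-\rho(\lambda-1)}$, which is (17). This holds for any number of stages, and $\rho\to D$ as $\theta\to0$. It settles the case $D_\sigma=D$.

Next let $D<\rho<D_\sigma$. By Proposition 1(i), the $(\rho,1)$-ladder has at least $\sigma+1$ levels $u_i$. Choose $x_i$ with $U(x_i)=u_i$ and, for $i\ge2$, $h(x_i)>\rho u_{i-1}$. Take $\theta$ so small that $h(x_i)-a\theta\ge\rho(u_{i-1}+a\theta)$ for all $i\ge2$. If (17) fails, then $\lambda>1$ and $CNe^{-\rho(\lambda-1)}<1$. Applying (16) to $x_i$ then gives, by induction on $i$,
$$\beta_i(u_i+a\theta)\ge\lambda-1\qquad(1\le i\le s+1).$$
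This contradicts $\beta_{s+1}=0$.

For the upper bound we may assume that $\sigma$ is finite, since $D_\nu=D$. Let $u_1,\dots,u_s$ be the levels of the $(D_\sigma,1)$-ladder, so that $s\le\sigma$. Fix $0<\alpha<1/D_\sigma$, and take $\beta_i=\alpha\ln N/u_i$ and $K_i\ge\lfloor N/s\rfloor$. For each term $(i,x)$ of (14), either $i\le s$ and $U(x)\ge u_i$, or $i\ge2$ and $h(x)\le D_\sigma u_{i-1}$. In the first case the term is at most $N^{-\alpha}$. In the second, $\Lambda_i(h(x))\ge\lfloor N/s\rfloor N^{-\alpha D_\sigma}$, which grows like a positive power of $N$. As $\theta>0$ is arbitrary, Proposition 3 applies with $\Gamma=N^{o(1)}$. Hence $M(N)\le N^{-\alpha+o(1)}$. ∎

In particular, no low-temperature schedule makes SC beat the exponent $1/D$, and on each landscape finitely many stages attain it. The next statement shows that the threshold in (4) is nevertheless the best possible in terms of $\gamma$, $D$ and $H$.

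**Corollary 1.** *For $\sigma\in\mathbb N^*$ we have $D_\sigma\le D\,(H/(D\gamma))^{1/\sigma}$. For any $\sigma$ and any positive $\gamma,D,H$ with $H>D\gamma$, equality holds for some landscape with these parameters. On that landscape, if $\sigma<\ln(H/(D\gamma))/\ln(1+\varepsilon)$, the optimal $\sigma$-stage exponent of every SC process satisfying (A1)–(A3) is less than $1/((1+\varepsilon)D)$.*

**Proof.** Let $r=(H/(D\gamma))^{1/\sigma}$. Use the classes $\{\gamma r^{i-1}\le U<\gamma r^i\}$ for $1\le i<\sigma$, and the class $\{U\ge\gamma r^{\sigma-1}\}$. Since $h\le\min\{DU,H\}$, each nonempty class has ratio at most $Dr$.

For equality, take a ground state $o$ and paths $o-y_i-x_i$ for $0\le i\le\sigma$, with $U(x_i)=\gamma r^i$ and $U(y_i)=(1+D)\gamma r^i$. Then $h(x_i)=D\gamma r^i$ and $h(y_i)=0$. Any partition into at most $\sigma$ classes puts two of the $x_i$ together, so $D_\sigma\ge Dr$. The last assertion follows from Theorem 1. ∎

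From now on we assume (A4) and take $\theta=0$. The first case of (17) then holds with $\rho=D$, so that
$$M_\infty(N)\ge c\,e^{-1}(CN)^{-1/D}\qquad(N\ge1). \tag{18}$$
Call a schedule *exponential* if its stages have equal lengths and $\beta_i=\beta_1r^{1-i}$, $1\le i\le s$, for some $r\ge1$. This class contains the schedules of Robini and Reissman (2011) and, with stages of length one, ordinary exponential cooling. None of its members attains the order (18), even if $s$, $r$ and $\beta_1$ are tuned to $N$ and to the landscape.

**Proposition 4.** *Assume (A1)–(A4) and $D>0$. Let $k=1$ if $H>D\gamma$, and $k=2$ if $H=D\gamma$. There is $c'>0$ such that every exponential schedule satisfies $M(N)\ge c'(\ln_kN/N)^{1/D}$.*

**Proof.** By (18) we may assume that $N$ is large. Let $\alpha=c_1\ln_kN$, where $c_1>0$ is a small constant, and define $\lambda_0$ by $CNe^{-D\lambda_0}=\alpha$. Then $D\lambda_0\sim\ln N$, and $\xi:=\ln(\lambda_0/\alpha)>D$ for small $c_1$ and large $N$. It suffices to derive a contradiction from $\lambda\ge\lambda_0$.

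Apply (16) with $i=1$ to a state of energy $\gamma$, and with $i=s+1$ to a state of depth $H$. This gives
$$\beta_1\gamma\ge\lambda_0,\qquad\beta_sH\le D\lambda_0-\xi. \tag{19}$$
Let $u$ be a critical level. Since $\gamma\le u\le H/D$, we have $\beta_1u\ge\lambda_0$ and $\beta_su<\lambda_0-1$. Let $i\in\{2,\dots,s\}$ be the least index with $\delta:=\lambda_0-\beta_iu>1$, and let $b=(\beta_{i-1}-\beta_i)u$. Then $1<\delta\le1+b$. The gaps $\beta_l-\beta_{l+1}$ decrease with $l<s$, so $\beta_{i-l}u\ge\lambda_0-\delta+lb$ for $1\le l<i$. Applying (16) to a state of energy $u$ and depth $Du$ yields
$$\delta\le\frac\alpha s\cdot\frac{e^{D\delta}}{e^{Db}-1}.$$
The function $\delta e^{-D\delta}$ is log-concave, so its minimum on $[1,1+b]$ is at an endpoint. Using $e^t-1\ge t$ at one end and $1-e^{-t}\ge t/(1+t)$ at the other, we get $\alpha\ge e^{-D}\min\{1,D\}\,sb$.

On the other hand, by (19),
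$$sb\ge(\lambda_0-1)\,s\Big(1-\frac1r\Big)\ge(\lambda_0-1)\Big(1-\frac{\beta_s}{\beta_1}\Big)\ge\frac{\lambda_0-1}{\lambda_0}\Big[\Big(1-\frac{D\gamma}H\Big)\lambda_0+\frac\gamma H\,\xi\Big].$$
When $k=2$ we have $\xi\sim\ln_2N$. So in both cases, for large $N$, the right side is at least $c_2\ln_kN$ with $c_2>0$ independent of $c_1$. This contradicts $\alpha=c_1\ln_kN$ if $c_1$ is small. ∎

We come to the main result. It says that the ladder describes the best use of $\sigma$ stages up to a constant factor, for all $\sigma$ and $N$ at once.

**Theorem 2.** *Assume (A1)–(A4) and $D>0$. There is a constant $C'\ge1$, depending only on the SC process and on $\tau^*$, such that for all $\sigma\in\mathbb N^*\cup\{\infty\}$ and all $N\ge1$,*
$$\frac1{C'}\Big(\frac{\ln_{k_\sigma}N}{N}\Big)^{1/D_\sigma}\le M_\sigma(N)\le C'\Big(\frac{\ln_{k_\sigma}N}{N}\Big)^{1/D_\sigma}.$$

**Proof.** Write $\rho=D_\sigma$ and $\ell_j=\ln_jN$. Only finitely many values of $\rho$ occur, so constants may depend on $\rho$. All the estimates below are uniform in $k$. By (18) and $M\le1$, it is enough to treat large $N$. Choose $\zeta\in(0,1)$ such that, for all $x\notin G$ and all positive values $u$ of $U$,
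$$U(x)>u\ \Rightarrow\ U(x)\ge(1+\zeta)u,\qquad h(x)\ne\rho u\ \Rightarrow\ |h(x)-\rho u|\ge\zeta\rho u. \tag{20}$$

*Lower bound.* Let $k=k_\sigma$. Only finitely many $\sigma$ have $D_\sigma>D$, and their $k_\sigma$ are finite. So if $N$ is large and $\ell_k=1$, then $\rho=D$ and (18) suffices. Assume therefore that $\ell_k>1$. Then $\sigma$ is finite, and $\ell_j=\ln\ell_{j-1}$ for $2\le j\le k$. Put
$$c_1=\frac\zeta{4\rho},\qquad\delta_{k+1}=1,\qquad\delta_j=c_1\ell_j\quad(1\le j\le k),$$
and define $\lambda_0$ by $CNe^{-\rho(\lambda_0-1)}=c_1\ell_k$. Then $\rho\lambda_0\sim\ln N$. It suffices to show that $\lambda<\lambda_0$ for every schedule with $s\le\sigma$ stages.

Suppose that $\lambda\ge\lambda_0$. By (8), the $(\rho,k+1)$-ladder $(u_i,j_i)$ has at least $s+1$ terms. We prove by induction that
$$\beta_iu_i\ge\lambda_0-\delta_{j_i}\qquad(1\le i\le s+1). \tag{21}$$
The right side is positive, so the case $i=s+1$ is the desired contradiction.

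For $i=1$, (21) follows from (16) applied to a state of energy $\gamma$. Let $i\ge2$ and $(u,j)=(u_{i-1},j_{i-1})$, and let $x$ attain the minimum that defines $u_i$ in (7). By (16) and the induction hypothesis,
$$\lambda_0-\beta_iu_i\le CN\exp\big(-(\lambda_0-\delta_j)h(x)/u\big). \tag{22}$$
At a reset, $h(x)\ge(1+\zeta)\rho u$. The right side of (22) is then at most $N^{1-(1+\zeta)(1-\zeta/4)+o(1)}$, which is less than $1=\delta_{k+1}$.

At a carry, $h(x)=\rho u$ and $j\ge2$. If $j=k+1$, the right side equals $c_1\ell_k=\delta_k$. If $j\le k$, it is at most
$$c_1\ell_ke^{\rho\delta_j}=c_1\ell_k\,\ell_{j-1}^{\zeta/4}\le c_1\ell_{j-1}=\delta_{j-1},$$
because $\ell_k\le\ln\ell_{j-1}\le\ell_{j-1}^{1/2}$. This proves (21).

*Upper bound.* Now let $k=\min\{k_\sigma,\ln^*N\}$, so that $\ell_k=\ln_{k_\sigma}N$. Since $k\le\ln^*N$,
$$\sum_{j\le k}\frac1{\ell_j}\le1+1+e^{-1}+e^{-e}+\dots\le3. \tag{23}$$
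Let $(u_i,j_i)_{i\le s}$ be the $(\rho,k)$-ladder. By Proposition 1(iii), $s\le\sigma$. Put
$$C_1=32\nu\Gamma/\rho,\qquad C_2=\max\{1,8\nu C_1\},\qquad T=\frac N{C_2\ell_k},\qquad\lambda_1=\frac{\ln T}\rho .$$
Then $\rho\lambda_1\le\ell_1$ and $\rho\lambda_1\sim\ell_1$. If $(u_i,j_i)=(u,j)$, define stage $i$ by
$$(\beta_i,K_i)=\begin{cases}\big(\lambda_1/u,\ \lceil C_1T\ell_k\rceil\big)&\text{if }j=k,\\[2pt] \big((\lambda_1-2\ell_{j+1}/\rho)/u,\ \lceil C_1T/\ell_j\rceil\big)&\text{if }j<k.\end{cases} \tag{24}$$

The corrections $2\ell_{j+1}/\rho$ are $O(\ln\ln N)$ and grow along each run. Hence $\beta_1\ge\dots\ge\beta_s\ge1/\tau^*$ for large $N$. There are at most $\nu$ runs, so by (23) the total length is at most
$$\nu C_1T(\ell_k+3)+\nu k\le N/2+\nu\ln^*N\le N.$$
We lengthen one stage to make the total equal to $N$, which cannot increase the bound (14). Since $e^{2\ell_{j+1}}\ge\ell_j^2$, both cases of (24) give
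$$\frac{K_ie^{-\beta_i\rho u_i}}{8\nu\Gamma}\ge\frac{4\ell_{j_i}}\rho. \tag{25}$$

It remains to bound the terms $(i,x)$ of (14). Those with $i=1$ are at most $e^{-\lambda_1}$. For $i\ge2$, let $(u,j)=(u_{i-1},j_{i-1})$ and distinguish five cases.

1. If $h(x)<\rho u$, then $\Lambda_i(h(x))\ge C_1T^\zeta/\ell_1$ by (20), and the term is at most $e^{-2\lambda_1}$.
2. If $h(x)=\rho u$ and $j=1$, the term is at most $e^{-4\lambda_1}$ by (25).

In the remaining cases, either $h(x)>\rho u$, or $h(x)=\rho u$ and $j>1$. The ladder therefore does not end at $(u,j)$, and $i\le s$.

3. If $(u_i,j_i)$ comes from a reset, then $U(x)\ge u_i$ by (7), and $\beta_i=\lambda_1/u_i$. The term is at most $e^{-\lambda_1}$.
4. If it comes from a carry and $h(x)>\rho u$, then $U(x)\ge u^>>u_i$. By (20), the term is at most $e^{-(1+\zeta/2)\lambda_1}$.
5. If it comes from a carry and $h(x)=\rho u$, then $\beta_iU(x)\ge\lambda_1-2\ell_j/\rho$. By (25), the term is at most $e^{-\lambda_1-2\ell_j/\rho}\le\rho e^{-\lambda_1}/(2\ell_j)$.

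There are $O(\ln^*N)$ terms in all, so cases 1, 2 and 4 contribute $o(e^{-\lambda_1})$. Case 3 involves at most $\nu^2$ terms, and case 5 contributes $O(e^{-\lambda_1})$ by (23). Hence $M(N)=O(e^{-\lambda_1})=O\big((\ell_k/N)^{1/\rho}\big)$. ∎

**Corollary 2.** *Assume (A1)–(A4) and $D>0$, and let $\sigma(N)$ be positive integers. Then $M_{\sigma(N)}(N)=O(N^{-1/D})$ if and only if $m\ln^*N-\sigma(N)$ is bounded above.*

**Proof.** By Theorem 2, $N^{1/D}M_\sigma(N)\to\infty$ for each finite $\sigma$. So either condition forces $\sigma(N)\to\infty$. By Proposition 1(iii), we then have $D_{\sigma(N)}=D$ for large $N$, and $k_{\sigma(N)}=\sigma(N)/m+O(1)$. Finally, $\ln_{k(N)}N$ is bounded if and only if $\ln^*N-k(N)$ is bounded above. ∎

On the three-state path of Section 2 we have $S(1,k)=k$, so Theorem 2 gives the order $\ln_\sigma N/N$. The same path shows that the rate $O(\tau)$ in (A4) cannot be relaxed. Let $q_\tau=q$ give probability $1/3$ to each move, and let $U_\tau=U+\tau\omega(1/\tau)\mathbf 1_{\{1\}}$. Here $\omega$ is any continuous, nondecreasing, unbounded function with $\omega(0)=0$ and $\omega(\beta)=o(\beta)$.

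The weights $e^{-U_\tau/\tau}$ are invariant for $Q_\tau$, are at most $1$, and do not increase as $\tau$ decreases. From a uniform start we therefore have $P(X_n=2)\ge e^{-1/\tau_n}/3$. Define $b$ by $b+\omega(b)=\ln N$, and let $n$ be the last time with $1/\tau_n\le b$, or $0$ if there is none. Each later step leaves the state $2$ with probability at most $1/(3N)$. Hence $NM_\infty(N)\ge\frac29e^{\omega(b)}\to\infty$, although $D=1$. The rate condition removed by Robini and Reissman thus has no effect on the exponent, but it is needed for the exact order.

For fixed $\sigma$, requiring stages of a common length $K$ does not change the order in Theorem 2: apply (24) with horizon $K$ and lengthen the stages. For SA with a positive diagonal, (9) holds with a constant $\kappa$ at all temperatures, so the restriction $\tau\le\tau^*$ can be dropped. Finally, the constants above may be very large, and the schedule (24) uses the exact energy levels and depths, whereas exponential cooling needs only rough bounds on the landscape. The lower bounds hold whatever information is used for tuning.
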